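# Which information survives the macroscopic sampling of a compound Poisson process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Poisson process is recorded over $[0,T]$ through the products of its jumps on windows of length $\Delta\to\infty$. The jumps lie in a group, or only in a monoid, and need not commute. We determine the information on the jump measure that remains at rate $\sqrt T$, with no moment or smoothness assumption on that measure. The experiment is locally asymptotically normal, and its information does not depend on how fast $\Delta$ grows. This information is the squared norm of the projection of the score on a space of cocycles over the Poisson boundary.

We draw consequences for absolutely continuous jump laws that generate the group. On $\mathrm{SL}_d(\mathbb R)$, under a second moment condition, the singular values of the endpoint are locally asymptotically sufficient. On a connected Lie group, for symmetric compactly supported laws, a positive share of the information on the intensity survives if and only if the group is not amenable. On a finitely generated group, for symmetric laws, this share is always zero if the group is virtually nilpotent, and can be arbitrarily close to one otherwise.

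**AMS subject classifications:** 62B15, 62M05, 60B15, 60J50.

**Keywords:** Compound Poisson process, Information loss, Local asymptotic normality, Poisson boundary.

## 1 Introduction

### 1.1 Motivation and statistical setting

When a compound Poisson process is watched continuously over $[0,T]$, regular parameters are estimated at rate $\sqrt T$. Sampling at a fixed step $\Delta$ preserves this rate (see Buchmann and Grübel [5]), but a growing step does not. For symmetric jumps $\pm1$, Duval and Hoffmann [7] found the rate $\sqrt{T/\Delta}$. Duval [6] exhibited a centered two-parameter model whose Fisher information per increment converges to a singular matrix. She also proved that nonparametric estimation fails when $\Delta$ grows like a power of $T$. Duval and Kappus [8] obtained consistency for $\Delta$ below a small multiple of $\log T$.

In [6] the loss is explained by the central limit theorem. The Fisher information is computed there with Bessel functions, and Duval points out that this computation does not carry over to other models. Moreover, jumps are not always added. Rotations in multiple scattering and transfer matrices are composed (see Said *et al.* [21] and Kennerland [17] for decompounding on compact groups and symmetric spaces). We look for a description of the information loss that covers all these cases.

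Let $G$ be a standard Borel space with a measurable associative product and a unit $e$. Let $\nu=\lambda\mu$, where $\lambda>0$ and $\mu$ is a probability on $G$. Let $(r_j,\xi_j)_{j\ge1}$, with $r_1<r_2<\cdots$, be a Poisson process on $(0,\infty)\times G$ of intensity $dr\otimes\nu$. Set
$$X_{r,t}=\prod_{r<r_j\le t}\xi_j,\qquad X_t=X_{0,t},$$
with the factors ordered from left to right. We write $p_t$ for the law of $X_t$ and $R_t$ for the number of jumps up to time $t$. With $T=n\Delta$, the data are
$$\big(X_{(i-1)\Delta,i\Delta},\ i=1,\dots,n\big).\tag{1}$$

**Definition 1.** *The regime is macroscopic if $\Delta=\Delta_T\to\infty$ as $T\to\infty$.*

Unlike [6], we allow $n$ to stay bounded. When $n=1$, only $X_T$ is seen.

Perturb $\nu$ in a direction $v\in L^2(\nu)$. The score of the whole path up to time $t$, the score of $X_t$, and the Fisher information of $X_t$ are
$$M_t(v)=\sum_{r_j\le t}v(\xi_j)-t\int v\,d\nu,\qquad S_t(v)=\mathbb E[M_t(v)\mid X_t],\qquad I_t(v)=\mathbb E[S_t(v)^2].$$
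The direction $v=1$ changes the intensity only. Since $X_{t+r}$ is a function of the independent pair $(X_t,X_{t,t+r})$, we have $I_{t+r}\le I_t+I_r$. Hence
$$\mathcal I(v):=\lim_{t\to\infty}\frac{I_t(v)}t=\inf_{t>0}\frac{I_t(v)}t\in\big[0,\|v\|^2\big].\tag{2}$$
The continuous record carries the information $T\|v\|^2$, and a macroscopic sample carries $T\mathcal I(v)+o(T)$. We ask two questions.

**i)** What is $\mathcal I(v)$, and does it govern the limit experiment?

**ii)** Which property of $G$ decides whether the rate $\sqrt T$ is lost?

### 1.2 Main results

Section 2 shows that the loss can be absent. For nearest-neighbour jumps on a free group, all the jump rates are estimated at rate $\sqrt T$ from $X_T$ alone. We then answer **i)** for every $G$ and every $\nu$.

- In every macroscopic regime the experiment is locally asymptotically normal with information $\mathcal I$. Its central sequence depends only on $X_T$ (Theorem 1).
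- $\mathcal I(v)$ is the squared norm of the projection of $v$ on the square integrable cocycles with constant drift over the Poisson boundary (Theorem 2). This is the main result.

We answer **ii)** for absolutely continuous generating laws, called admissible below.

- If the boundary is trivial, only homomorphisms $G\to\mathbb R$ contribute. If it is a homogeneous space $G/H$, the rank of $\mathcal I$ is at most $\dim\mathrm{Hom}(H,\mathbb R)$. For symmetric compactly supported laws on a connected Lie group, $\mathcal I(1)>0$ exactly when the group is not amenable (Theorem 3).
- On a finitely generated group, the supremum of $\mathcal I(1)/\lambda$ over symmetric laws is $0$ if the group is virtually nilpotent and $1$ otherwise (Theorem 5).

For symmetric laws and bounded symmetric directions on a countable group, Theorem 4 also bounds $I_t$ by the Shannon entropy of $X_t$, at every $t$.

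**Related work.** The preservation of local asymptotic normality under information loss goes back to Le Cam and Yang [18]. The Poisson boundary is classically detected by entropy (Kaimanovich and Vershik [15]) or by speed (Varopoulos [22]).

The closest predecessor of Theorem 2 is the theorem of Karlsson and Ledrappier [16]: when the boundary is trivial, linear drift comes from a homomorphism to $\mathbb R$. Our averaging argument is in the spirit of theirs and of Erschler and Karlsson [11]. Homomorphisms and a nontrivial boundary also obstruct noise sensitivity (Benjamini and Brieussel [2]).

Theorem 4 uses the symmetrization behind the inequalities between speed and entropy (see [11]), and it is akin to the thermodynamic uncertainty relation [1]. Theorem 5 uses the switching elements of Frisch, Hartman, Tamuz and Vahidi Ferdowsi [12]. We know of no earlier formula relating Fisher information to the Poisson boundary.

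Section 3 states the general results and Section 4 discusses their scope. The proofs are in Section 5 and the Appendix.

## 2 No loss of rate: a parametric example

Let $G$ be the free group on $k\ge2$ generators, and let $\mathcal S$ consist of the generators and their inverses. Each letter $s\in\mathcal S$ arrives at an unknown rate $\nu_s>0$. Adjacent inverse letters cancel, and $X_T$ is the reduced word that remains. A positive fraction of the jumps is erased, and the jump times are not recorded.

**Proposition 1.** *There is an explicit estimator $\widehat\nu_T$, a function of $X_T$, such that $\sqrt T(\widehat\nu_T-\nu)$ is tight as $T\to\infty$, uniformly over compact subsets of $(0,\infty)^{\mathcal S}$.*

Since $X_T$ is the product of the data (1), all $2k$ rates keep the rate $\sqrt T$ at every sampling step. If the letters commute, so that $G=\mathbb Z^k$, Theorem 3 shows that the information at this rate has rank $k$ only. It then concerns the differences $\nu_s-\nu_{s^{-1}}$.

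On the free group, $X_t$ converges to a random infinite word. The next section identifies the role of this limit.

## 3 The surviving information

### 3.1 A local asymptotic normality result

A *local alternative with score* $v\in L^2(\nu)$ is a family
$$\nu_T=\Big(1+\frac{v_T}{2\sqrt T}\Big)^2\nu,\qquad v_T\to v\ \text{ in }L^2(\nu).$$
Let $L_T$ be the likelihood ratio of the data (1) under $\nu_T$ with respect to $\nu$.

**Theorem 1.** *For every $G$, every $\nu$, every macroscopic regime and every local alternative with score $v$, we have under $\nu$*
$$\log L_T=\frac{S_T(v)}{\sqrt T}-\frac12\mathcal I(v)+o_{\mathbb P}(1),\qquad \frac{S_T(v)}{\sqrt T}\xrightarrow{d}\mathcal N\big(0,\mathcal I(v)\big).$$

The map $v\mapsto S_T(v)$ is linear. Hence all macroscopic regimes have the same Gaussian limit experiment at scale $T^{-1/2}$, and $X_T$ is asymptotically sufficient for it.

**Corollary 1.**

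1. *If $\mathcal I(v)=0$, then for every $K$ the laws of (1) under $\nu$ and under a local alternative with score $Kv$ merge in total variation.*
2. *If $(\varphi(X_t)-\kappa t)/\sqrt t$ is tight as $t\to\infty$, for some measurable $\varphi:G\to\mathbb R$ and some $\kappa\ne0$, then $\mathcal I(1)>0$.*

By part 1, a parameter whose score satisfies $\mathcal I(v)=0$ has no locally uniformly $\sqrt T$-consistent estimator.

### 3.2 The boundary formula

#### 3.2.1 Building up the space of cocycles

Let $(\Omega,\mathbb P)$ carry the Poisson configuration $\omega$. The shift $\vartheta_r\omega$ consists of the points strictly after time $r$, moved back by $r$. Put $\mathcal H=L^2(G\times\Omega,\nu\otimes\mathbb P)$, which contains $L^2(\nu)$. For $c\in\mathcal H$ set
$$A_t(c)=\sum_{r_j\le t}c(\xi_j,\vartheta_{r_j}\omega),\qquad M_t(c)=A_t(c)-\int_0^t\!\!\int c(s,\vartheta_r\omega)\,\nu(ds)\,dr.$$
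The integrand is predictable when time is read backwards. The isometry for Poisson integrals therefore gives
$$\mathbb E[M_t(c)M_t(c')]=t\langle c,c'\rangle.\tag{3}$$

Let $\mathcal T=\bigcap_a\sigma(X_q,\ q\ge a)$. A bounded $\mathcal T$-measurable variable is the limit of $U_t(X_t)$ for a bounded space-time harmonic function $U$. The laws $p_q$, $q>0$, are equivalent, and $\|p_{q+a}-p_q\|_{TV}\to0$ as $q\to\infty$. So $U_t$ does not depend on $t$. Thus $\mathcal T$ is generated by the limits of bounded $\mu$-harmonic functions along the path: it is the $\sigma$-field of the *Poisson boundary*.

**Definition 2.** *The space $\mathcal C$ of boundary cocycles with constant drift consists of the $c\in\mathcal H$ such that:*

- *(a) $c(s,\cdot)$ is $\mathcal T$-measurable for $\nu$-almost every $s$;*
- *(b) for every $t$, $A_t(c)$ is almost surely a function of $(X_t,\vartheta_t\omega)$;*
- *(c) $\int c(s,\omega)\,\nu(ds)$ is almost surely a constant, called the drift.*

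Each condition defines a closed subspace of $\mathcal H$. Let $\Pi$ be the orthogonal projection on $\mathcal C$.

#### 3.2.2 Statement of the result

**Theorem 2.** *For every $G$, every $\nu$ and every $v\in L^2(\nu)$,*
$$\mathcal I(v)=\|\Pi v\|^2.$$
*Moreover, for every $t>0$,*
$$\mathbb E\big[(S_t(v)-M_t(\Pi v))^2\big]=I_t(v)-t\,\mathcal I(v).\tag{4}$$

By (2), the right side of (4) is $o(t)$. So the central sequence of Theorem 1 is, asymptotically, the normalized sum of the cocycle $\Pi v$ along the path, centered by its drift.

#### 3.2.3 Interpretation

Let $G$ be a second countable locally compact group. We call $\nu$ *admissible* if $\sum_{j\ge1}2^{-j}\mu^{*j}$ is equivalent to the Haar measure. On a countable group, this means that the support of $\nu$ generates $G$ as a semigroup. A measure or a function is *symmetric* if it is invariant under $s\mapsto s^{-1}$.

For admissible $\nu$, the Poisson boundary is a $G$-space $B$ with a stationary quasi-invariant probability $m$ (see [13, 15]). There is a variable $\mathbf b:\Omega\to B$ of law $m$ that generates $\mathcal T$ and satisfies $\mathbf b=X_t\cdot(\mathbf b\circ\vartheta_t)$. Definition 2 then takes a familiar form.

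**Lemma 1.** *For admissible $\nu$, the space $\mathcal C$ consists of the functions $C(s,\mathbf b)$, where $C:G\times B\to\mathbb R$ belongs to $L^2(\nu\otimes m)$ and satisfies almost everywhere*
$$C(xy,b)=C(x,yb)+C(y,b),\qquad \int C(s,b)\,\nu(ds)=\text{constant}.\tag{5}$$

**Remark 1.** Take $\nu_s=\lambda/(2k)$ in Section 2. Then $B$ is the set of infinite reduced words [9]. Let $C_0(s,b)=-1$ if $s$ cancels the first letter of $b$, and $C_0(s,b)=1$ otherwise. This defines an element of $\mathcal C$.

The map $(s,b)\mapsto(s^{-1},sb)$ changes the sign of every cocycle. It sends $\{C_0=1\}$ onto $\{C_0=-1\}$ and divides the measure by $2k-1$. Hence $\langle C,1\rangle=(1-1/k)\langle C,C_0\rangle$ for all $C\in\mathcal C$. It follows that $\Pi1=(1-1/k)C_0$ and
$$\mathcal I(1)=\lambda(1-1/k)^2.$$
With two generators, one quarter of the information on the intensity survives.

### 3.3 Homogeneous boundaries and Lie groups

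We write $\mathrm{Hom}(H,\mathbb R)$ for the space of continuous homomorphisms. The rank of $\mathcal I$ is the codimension of its kernel in $L^2(\nu)$.

**Theorem 3.** *Let $G$ be a second countable locally compact group and let $\nu$ be admissible.*

1. *If the boundary is trivial, then $\mathcal C=\mathrm{Hom}(G,\mathbb R)\cap L^2(\nu)$. In particular, $\mathcal I(v)=0$ when $\nu$ and $v$ are symmetric.*
2. *If the boundary is $G/H$ for a closed subgroup $H$, the rank of $\mathcal I$ is at most $\dim\mathrm{Hom}(H,\mathbb R)$.*
3. *Let $G=\mathrm{SL}_d(\mathbb R)$, $d\ge2$, and assume $\int\log^2\|s\|\,\nu(ds)<\infty$. Then $\mathcal I(1)>0$ and $\mathcal I$ has rank at most $d-1$. For each $v$ there are constants $a_1,\dots,a_{d-1},\kappa$ such that*
$$S_T(v)=\sum_{k=1}^{d-1}a_k\log\|\wedge^kX_T\|-\kappa T+o_{\mathbb P}(\sqrt T).$$
4. *Let $G$ be a connected Lie group, and let $\nu$ be symmetric with compact support. The following are equivalent: $\mathcal I(1)>0$; the boundary is nontrivial; $G$ is not amenable.*

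On $\mathbb R$ the boundary is trivial by the Choquet–Deny theorem. For admissible $\nu$, part 1 gives
$$\mathcal I(v)=\frac{\big(\int xv(x)\,\nu(dx)\big)^2}{\int x^2\,\nu(dx)}$$
when the denominator is finite, and $\mathcal I=0$ otherwise. So the rate $\sqrt T$ is lost within centered families, the situation of [6]. It is lost in every direction when the jumps have infinite variance, whether or not they are attracted to a stable law.

In part 3, $\|\wedge^kx\|$ is the product of the $k$ largest singular values of $x$. The $d-1$ empirical Lyapunov exponents thus carry all the surviving information.

### 3.4 Countable groups

Let $H(t)$ be the Shannon entropy of $X_t$.

**Theorem 4.** *Let $G$ be a countable group, let $\mu$ be symmetric with finite entropy, and let $v$ be bounded and symmetric. For every $t>0$,*
$$I_t(v)\le\|v\|_\infty^2\,\min\Big\{\tfrac12H(t),\ 2\big(H(t)-H(t/2)\big)\Big\}.$$

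For finitely supported laws on $\mathbb Z^d$, the right side is bounded in $t$. This recovers the bounded information per increment found in [7].

**Theorem 5.** *Let $G$ be a finitely generated group. With the supremum taken over all symmetric admissible $\nu$,*
$$\sup_\nu\frac{\mathcal I(1)}{\lambda}=\begin{cases}0&\text{if $G$ has a nilpotent subgroup of finite index,}\\ 1&\text{otherwise.}\end{cases}$$

The laws built in the second case have infinite support. For finitely supported laws, classical criteria give the following complement at the scale of large deviations. Note that $p_{2t}$ is the law of $X_t$ when the intensity is doubled.

**Proposition 2.** *Let $\nu$ be symmetric, admissible and finitely supported on a countable group. The Kullback information rate $\lim_t t^{-1}K(p_{2t},p_t)$ is positive if and only if the boundary is nontrivial.*

## 4 Discussion

**A nontrivial boundary is not enough.** Take $G=\mathrm{SL}_2(\mathbb R)$ and an admissible $\nu$ that is invariant under left and right rotations, with $\int\log^2\|s\|\,\nu(ds)=\infty$. This law is symmetric, and its boundary is the projective line.

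By Section 5.4, a nonzero element of $\mathcal C$ would be cohomologous to a nonzero multiple of the norm cocycle $\sigma_1$. By (3), the sum of $\sigma_1$ along the path would then be tight after centering and division by $\sqrt t$. But rotation invariance makes this a compound Poisson sum with jumps of infinite variance, which is not tight at that scale. Hence $\mathcal I=0$, and the cocycles in Theorem 2 cannot be replaced by mere nontriviality of the boundary.

**Finitely supported laws.** For admissible finitely supported laws on a non-elementary hyperbolic group, the word length has positive drift and obeys a central limit theorem [20]. Corollary 1 then gives $\mathcal I(1)>0$. We do not know whether $\mathcal I(1)>0$ for every symmetric finitely supported law with nontrivial boundary. Proposition 2 settles only the Kullback version of this question.

**Slower rates.** Theorem 2 concerns the rate $\sqrt T$. A direction with $\mathcal I(v)=0$ may still be estimable more slowly, as in [6, 7]. Theorem 4 limits these slower rates in the symmetric case, but does not determine them.

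## 5 Proofs

### 5.1 Proof of Proposition 1

**Preparation.** We recall standard facts from [9, 19]. The process converges to an infinite reduced word $\mathbf b$, whose law is the unique stationary measure and so depends continuously on $\nu$. Let $m_s>0$ be the probability that $\mathbf b$ starts with $s$. Then:

- the letters of $\mathbf b$ form an irreducible Markov chain with transitions $P_{ss'}=m_{s'}/(1-m_{s^{-1}})$, $s'\ne s^{-1}$;
- a reduced word $s_1\cdots s_l$ is ever visited with probability $F_{s_1}\cdots F_{s_l}$, where $F_s=m_s/(1-m_{s^{-1}})<1$;
- the length satisfies $|X_t|/t\to\ell:=\sum_s\nu_s(1-2m_{s^{-1}})>0$.

Conditioning on the first jump gives $\lambda F_s=\nu_s+F_s\sum_{s'\ne s}\nu_{s'}F_{s'^{-1}}$. Thus, for some $\zeta$ independent of $s$,
$$\nu_s=\zeta\,\frac{F_s}{1-F_sF_{s^{-1}}}.\tag{6}$$

Let $\pi$ be the invariant law of $P$ and put $f_{ss'}=\ell\pi_sP_{ss'}$. The array $f$ determines $\ell=\sum f_{ss'}$. It determines $m$ through $m_{s'}/m_{s''}=f_{ss'}/f_{ss''}$, where $s^{-1}\notin\{s',s''\}$. It then determines $F$, and finally $\nu$ by (6) and the formula for $\ell$. So $\nu=\Phi(f)$ for an explicit rational map $\Phi$, which is smooth near every such array.

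**Completion of the proof.** The constants below are uniform over a compact set of rates. Let $\varphi_{ss'}(x)$ count the occurrences of $ss'$ in the reduced word $x$, and write $\varphi$ for one of these functions.

If $l$ letters of $y$ cancel in the product $xy$, then $|\varphi(xy)-\varphi(x)-\varphi(y)|\le2l+1$. For fixed $x$ and $y=X_r$ or $y=\mathbf b$, at least $l$ letters cancel with probability at most $(\max_sF_s)^l$. Therefore
$$\|\varphi(X_{t+r})-\varphi(X_t)-\varphi(X_{t,t+r})\|_{L^2}\le\mathfrak C.\tag{7}$$
For the same reason, $X_t$ agrees with $\mathbf b$ except in its last $O_{\mathbb P}(1)$ letters. Hence $\varphi_{ss'}(X_t)/t\to f_{ss'}$ in probability, and also in $L^1$ because $\varphi(X_t)\le R_t$.

Iterating (7) with $r=t$ gives $|\mathbb E\varphi_{ss'}(X_t)-tf_{ss'}|\le\mathfrak C$. The standard deviation $\mathrm{sd}(t)$ of $\varphi(X_t)$ satisfies $\mathrm{sd}(2t)\le\sqrt2\,\mathrm{sd}(t)+\mathfrak C$, so it is $O(\sqrt t)$. This use of bounded defects is as in [20].

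Take $\widehat\nu_T=\Phi\big((\varphi_{ss'}(X_T)/T)_{s,s'}\big)$, with an arbitrary value where $\Phi$ is undefined. The smoothness of $\Phi$ gives the result. $\square$

### 5.2 Proof of Theorem 1 and Corollary 1

**Bounded scores.** First let $v$ be bounded, $\theta=T^{-1/2}$ and $\nu_T=(1+\theta v)\nu$. Cut each window into blocks of length $a=\Delta/\lceil\sqrt\Delta\rceil$. Then $a\to\infty$ and $a/T\to0$.

The likelihood ratio $\mathcal E$ of the complete record of one block satisfies $\mathbb E[\mathcal E^2]=e^x$ and $\mathbb E[\mathcal E\,\theta M_a(v)]=x$, where $x=a\|v\|^2/T$. Hence
$$\mathbb E\big[(\mathcal E-1-\theta M_a(v))^2\big]=e^x-1-x=O(a^2/T^2).$$
Condition on the product of the block. The likelihood ratio of the $T/a$ block products is therefore
$$L_T^*=\prod_i(1+\theta Z_i+\rho_i).$$
Here the pairs $(Z_i,\rho_i)$ are independent and centered, $Z_i$ is the copy of $S_a(v)$ attached to block $i$, and $\mathbb E\rho_i^2=O(a^2/T^2)$.

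It follows that $\sum\rho_i$ and $\sum\rho_i^2$ tend to $0$ in probability. Also $\mathbb EZ_i^4\le\mathbb EM_a(v)^4=O(a^2)$, so $\sum\mathbb E(\theta Z_i)^4\to0$. With (2), this gives
$$\max_i|\theta Z_i|\xrightarrow{\mathbb P}0,\qquad\sum_i\theta^2Z_i^2\xrightarrow{\mathbb P}\mathcal I(v),\qquad\theta\sum_iZ_i\xrightarrow{d}\mathcal N(0,\mathcal I(v)).$$
Since $S_T(v)=\mathbb E[\sum Z_i\mid X_T]$,
$$\theta^2\,\mathbb E\Big[\Big(\sum_iZ_i-S_T(v)\Big)^2\Big]=\frac{I_a(v)}a-\frac{I_T(v)}T\to0.$$
This proves the central limit theorem. Put $\Lambda_T=\exp(\theta S_T(v)-\mathcal I(v)/2)$. Expanding the logarithm of $L_T^*$ shows that $L_T^*-\Lambda_T\to0$ in probability.

Now $L_T$ is the conditional expectation of $L_T^*$ given (1), and $\Lambda_T$ is a function of (1). Moreover $\mathbb E[L_T^{*2}]\le e^{\|v\|^2}$. For every $K>0$,
$$\mathbb E|L_T-\Lambda_T\wedge K|\le\mathbb E|L_T^*-\Lambda_T\wedge K|\le e^{\|v\|^2}/K+o(1).$$
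As $\log\Lambda_T$ is tight, the expansion of $\log L_T$ follows.

**General scores.** Let $v'$ be bounded and $\nu_T'=(1+\theta v')\nu$. The squared Hellinger distance between the two complete records is at most
$$T\int\big(\sqrt{d\nu_T}-\sqrt{d\nu_T'}\big)^2\le\tfrac14\|v-v'\|^2+o(1).$$
The two likelihood ratios of (1) thus differ by at most $\|v-v'\|+o(1)$ in $L^1$. In addition, $\|\theta S_T(v-v')\|_{L^2}$ and $|\mathcal I(v)^{1/2}-\mathcal I(v')^{1/2}|$ are at most $\|v-v'\|$. Letting $v'\to v$ completes the proof. $\square$

**Proof of Corollary 1.** If $\mathcal I(v)=0$, then $L_T\to1$ in probability. Since $\mathbb EL_T=1$, the convergence holds in $L^1$, which is part 1.

If $\mathcal I(1)=0$, part 1 with $\Delta=T$ gives $\|p_{T+K\sqrt T}-p_T\|_{TV}\to0$ for every $K$. For large $K$, this contradicts the assumption of part 2. $\square$

### 5.3 Proof of Theorem 2

**The lower bound.** Let $c=\Pi v$. By (b) and (c), $M_t(c)$ is a function of $(X_t,\vartheta_t\omega)$. Since $\vartheta_t\omega$ is independent of the points in $(0,t]$, we have $\mathbb E[M_t(v)\mid X_t,\vartheta_t\omega]=S_t(v)$. By (3),
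$$\mathbb E[S_t(v)M_t(c)]=t\langle v,c\rangle=t\|c\|^2.$$
Consequently
$$0\le\mathbb E\big[(S_t(v)-M_t(c))^2\big]=I_t(v)-t\|\Pi v\|^2.\tag{8}$$
Thus $\mathcal I(v)\ge\|\Pi v\|^2$. Identity (4) will follow from (8) and the reverse inequality.

**A martingale representation.** Fix $t$ and a bounded measurable $\varphi:G\to\mathbb R$. Set
$$u_r(y)=\mathbb E\varphi(X_ry),\qquad \mathcal Lu(y)=\int\big(u(sy)-u(y)\big)\,\nu(ds).$$
Then $u_{r+a}(y)=\mathbb Eu_r(X_ay)$ and $\partial_ru_r=\mathcal Lu_r$. For $0\le q\le t$, define $g_q\in\mathcal H$ by
$$g_q(s,\omega)=u_{t-q}(sX_q)-u_{t-q}(X_q).$$

Let $0\le a\le q\le t$. The function $r\mapsto u_{t-q+r}(X_{r,q})$ has derivative $\int g_{q-r}(s,\vartheta_r\omega)\,\nu(ds)$ between jump times. At $r_j$ it jumps by $-g_{q-r_j}(\xi_j,\vartheta_{r_j}\omega)$. With $\widetilde N$ the compensated Poisson measure, we obtain
$$u_{t-q}(X_q)-u_{t-q+a}(X_{a,q})=\int_0^a\!\!\int g_{q-r}(s,\vartheta_r\omega)\,\widetilde N(dr,ds).\tag{9}$$
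For $a=q=t$, the left side is $\varphi(X_t)-\mathbb E\varphi(X_t)$. The isometry then yields, for $0\le a\le t$,
$$\operatorname{Var}\varphi(X_t)=\int_0^t\|g_q\|^2dq,\qquad\mathbb E[\varphi(X_t)M_a(v)]=\int_{t-a}^t\langle g_q,v\rangle\,dq.\tag{10}$$

**Construction of a cocycle.** For each $t$, choose a bounded $\varphi=\varphi_t$ with $\|\varphi_t(X_t)-S_t(v)\|_{L^2}\le1$, and put
$$c_t=\frac1t\int_0^tg_q\,dq.$$
By (10) and Jensen's inequality, $\limsup\|c_t\|^2\le\mathcal I(v)$ and $\langle c_t,v\rangle\to\mathcal I(v)$. Let $c$ be a weak limit of $c_t$ along a sequence $t\to\infty$. Then
$$\|c\|^2\le\mathcal I(v),\qquad\langle c,v\rangle=\mathcal I(v).\tag{11}$$

We show that $c\in\mathcal C$. Fix $a>0$. For every $E\subset[0,t]$ of Lebesgue measure at most $a$, the Cauchy–Schwarz inequality and (10) give
$$\Big\|\frac1t\int_Eg_q\,dq\Big\|\le\frac{\sqrt{a\operatorname{Var}\varphi_t(X_t)}}t=O(t^{-1/2}).\tag{12}$$

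*Condition (a).* By (12), the range $q\le a$ can be removed from $c_t$ without changing the limit. What remains is a function of $s$ and $(X_q)_{q\ge a}$. Closed subspaces are weakly closed, so the same is true of $c$. As $a$ is arbitrary, (a) holds.

*Condition (c).* Let
$$d_t=\int c_t(s,\cdot)\,\nu(ds)=\frac1t\int_0^t\mathcal Lu_{t-q}(X_q)\,dq.$$
It converges weakly in $L^2(\mathbb P)$ to $d=\int c(s,\cdot)\,\nu(ds)$. Differentiating $u_{r+a}(y)=\mathbb Eu_r(X_ay)$ in $r$ shows that, for $q\ge a$,
$$\mathbb E[\mathcal Lu_{t-q}(X_q)\mid\vartheta_a\omega]=\big(\mathcal Lu_{t-(q-a)}(X_{q-a})\big)\circ\vartheta_a.$$
Integrate over $q$ and use (12) at both ends of $[0,t]$. This gives $\mathbb E[d_t\mid\vartheta_a\omega]-d_t\circ\vartheta_a\to0$ in $L^2$, and hence
$$\mathbb E[d\mid\vartheta_a\omega]=d\circ\vartheta_a.$$
The right side has the same norm as $d$, so $d$ equals its conditional expectation. Thus $d$ is a function of $\vartheta_a\omega$ for every $a$. By Kolmogorov's zero-one law, it is constant.

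*Condition (b).* Integrate (9) over $q\in[a,t]$ and divide by $t$. Since $X_q=X_aX_{a,q}$, the left side is a function of $(X_a,\vartheta_a\omega)$. On the right side, the integrand at time $r$ is $t^{-1}\int_{a-r}^{t-r}g_q\,dq$. By (12), it is within $O(t^{-1/2})$ of $c_t$, uniformly in $r\le a$.

So $M_a(c_t)$ lies within $O(t^{-1/2})$ of the closed subspace of $L^2(\mathbb P)$ formed by the functions of $(X_a,\vartheta_a\omega)$. The operator $M_a$ is bounded, so $M_a(c)$ belongs to this subspace. By (c), so does $A_a(c)$.

**Completion of the proof.** Since $c\in\mathcal C$, (11) gives
$$\mathcal I(v)=\langle c,\Pi v\rangle\le\mathcal I(v)^{1/2}\|\Pi v\|.$$
Together with (8), this proves the theorem. $\square$

### 5.4 Proof of Lemma 1 and Theorem 3

**Proof of Lemma 1.** Let $c\in\mathcal C$. By (a), it can be written $c(s,\mathbf b)$. Then $A_1(c)$ depends only on the points in $(0,1]$ and on $\mathbf b\circ\vartheta_1$. Conditioning on $(X_1,\vartheta_1\omega)$ and using (b), we get $A_1(c)=C(X_1,\mathbf b\circ\vartheta_1)$ for a measurable $C$.

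On the event $R_1=j$, this identity reads
$$\sum_{i=1}^jc(s_i,s_{i+1}\cdots s_jb)=C(s_1\cdots s_j,b)\qquad\mu^{\otimes j}\otimes m\text{-a.e.}$$
The case $j=1$ gives $c=C$. Splitting the sum in two and using the stationarity of $m$ gives the cocycle identity $\mu^{*j}\otimes\mu^{*l}\otimes m$-almost everywhere, for all $j,l\ge1$. Admissibility and (c) now give (5).

Conversely, under (5) the sum $A_t$ telescopes to $C(X_t,\mathbf b\circ\vartheta_t)$, where we may take $C(e,\cdot)=0$. $\square$

**Preliminary.** We use two classical facts (Zimmer [23, §4.2 and Appendix B]).

- A measurable real function on $G$ that is additive almost everywhere coincides almost everywhere with a continuous homomorphism.
- Measurable real cocycles over $G/H$, modulo measurable coboundaries $F(xb)-F(b)$, form a space isomorphic to $\mathrm{Hom}(H,\mathbb R)$. For a cocycle defined everywhere, the isomorphism is restriction to $H$ at the base point.

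We also need the following observation.

*An element $c\in\mathcal C$ that is a measurable coboundary is zero.* Indeed, $A_t(c)=F(\mathbf b)-F(\mathbf b\circ\vartheta_t)$ is tight. If $\kappa$ is the drift, (3) gives $A_t(c)-\kappa t=O_{\mathbb P}(\sqrt t)$, so $\kappa=0$. Thus $M_t(c)/\sqrt t\to0$ in probability. By the central limit theorem for stationary ergodic martingale differences, applied in reversed time, its limit law is $\mathcal N(0,\|c\|^2)$. Hence $c=0$.

**Parts 1 and 2.** If $B$ is a point, Lemma 1 and the first fact identify $\mathcal C$. Homomorphisms are odd under inversion, so they are orthogonal to symmetric functions when $\nu$ is symmetric.

If $B=G/H$, the observation and the second fact embed $\mathcal C$ linearly in $\mathrm{Hom}(H,\mathbb R)$. By Theorem 2, the rank of $\mathcal I$ is at most $\dim\mathcal C$.

**Part 3.** We use the following results of Furstenberg [14] and Benoist and Quint [3]. Let a law $\mu$ on $\mathrm{SL}(V)$, with $V$ real, have a finite second logarithmic moment. Suppose that its support generates an unbounded, strongly irreducible semigroup.

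- There is $\gamma>0$ such that $(\log\|\xi_1\cdots\xi_j\|-j\gamma)/\sqrt j$ converges in law.
- If the semigroup is also proximal, there is a continuous $F$ on the projective space such that, for all $w\neq0$,
$$\int\Big(\log\frac{\|sw\|}{\|w\|}+F(sw)-F(w)\Big)\mu(ds)=\gamma.$$

The boundary of an admissible law on $\mathrm{SL}_d(\mathbb R)$ is the full flag manifold $G/P$, where $P$ is the upper triangular group [13]. For a flag $b$, let $w_k(b)$ be a unit $k$-vector representing its $k$-dimensional subspace, and put
$$\sigma_k(x,b)=\log\|(\wedge^kx)w_k(b)\|,\qquad1\le k\le d-1.$$
The restrictions of these cocycles to $P$ span $\mathrm{Hom}(P,\mathbb R)$.

The action of $G$ on $\wedge^k\mathbb R^d$ is proximal and strongly irreducible. So $\sigma_k$ differs by a bounded coboundary from an element $C_k\in\mathcal C$ with positive drift. By the preliminary, the $C_k$ span $\mathcal C$. This bounds the rank, and $\langle C_1,1\rangle>0$ gives $\mathcal I(1)>0$.

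Write $\Pi v=\sum a_kC_k$, and let $\kappa$ be its drift. By (4),
$$S_T(v)=\sum_ka_k\sigma_k(X_T,\mathbf b\circ\vartheta_T)-\kappa T+o_{\mathbb P}(\sqrt T).$$
If $z_k(x)$ is the wedge of the first $k$ right singular vectors of $x$, then
$$0\le\log\|\wedge^kx\|-\sigma_k(x,b)\le-\log|\langle w_k(b),z_k(x)\rangle|.$$
Under the rotation invariant law of $b$, the right side is almost surely finite and its distribution does not depend on $x$. The measure $m=\mu*m$ is absolutely continuous with respect to that law. So the right side is tight under $m$, uniformly in $x$. Since $\mathbf b\circ\vartheta_T$ is independent of $X_T$, the expansion follows.

**Part 4.** If $G$ is amenable, the boundary of a symmetric, absolutely continuous, compactly supported law is trivial (Birgé and Raugi [4]). A trivial boundary gives $\mathcal I(1)=0$ by part 1.

If $G$ is not amenable, it has a noncompact simple quotient with trivial center. Let $\varrho$ be the representation of $G$ given by the adjoint action of this quotient. It is unbounded, has determinant one, and is strongly irreducible because it is irreducible and $G$ is connected. By the central limit theorem quoted above,
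$$\frac{\log\|\varrho(X_t)\|-\lambda\gamma t}{\sqrt t}$$
is tight, with $\gamma>0$. Corollary 1 gives $\mathcal I(1)>0$. $\square$

### 5.5 Proof of Theorem 4

We may assume $\|v\|_\infty=1$.

**Entropy production.** Set
$$D_q=\frac12\sum_{s,y}\nu(s)\frac{(p_q(y)-p_q(sy))^2}{p_q(y)+p_q(sy)}.$$
Write $xp_q$ for the law of $xX_q$. Then
$$H(q+\varepsilon)-H(q)=\sum_xp_\varepsilon(x)K(xp_q,p_{q+\varepsilon})\ge\varepsilon e^{-\lambda\varepsilon}\sum_s\nu(s)K(sp_q,p_{q+\varepsilon}).$$
So $H$ is nondecreasing. By Fatou's lemma, the lower semicontinuity of $K$ and the symmetry of $\nu$, for almost every $q$,
$$H'(q)\ge\frac12\sum_{s,y}\nu(s)\big(p_q(y)-p_q(sy)\big)\log\frac{p_q(y)}{p_q(sy)}\ge2D_q.\tag{13}$$
The last step uses $(\alpha-\beta)\log(\alpha/\beta)\ge2(\alpha-\beta)^2/(\alpha+\beta)$.

**Completion of the proof.** Take a bounded $\varphi$, keep the notation of Section 5.3, and put $\nabla(s,y)=u_{t-q}(sy)-u_{t-q}(y)$. The involution $(s,y)\mapsto(s^{-1},sy)$ changes the sign of $\nabla$ and preserves $\nu(s)$ and $v(s)$. Therefore
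$$\langle g_q,v\rangle=\frac12\sum_{s,y}\nu(s)v(s)\big(p_q(y)-p_q(sy)\big)\nabla(s,y),$$
$$\|g_q\|^2=\frac12\sum_{s,y}\nu(s)\big(p_q(y)+p_q(sy)\big)\nabla(s,y)^2.$$
The Cauchy–Schwarz inequality gives $|\langle g_q,v\rangle|\le\|g_q\|\sqrt{D_q}$. By (10) and (13),
$$\big(\mathbb E[\varphi(X_t)M_a(v)]\big)^2\le\tfrac12\big(H(t)-H(t-a)\big)\operatorname{Var}\varphi(X_t).$$
Taking the supremum over $\varphi$, we get
$$\big\|\mathbb E[M_a(v)\mid X_t]\big\|_{L^2}^2\le\tfrac12\big(H(t)-H(t-a)\big).$$
The choice $a=t$ gives the first bound.

For the second, reverse time on $[0,t]$ and invert the jumps. This preserves the law, turns $X_t$ into $X_t^{-1}$, and exchanges $M_{t/2}(v)$ with $M_t(v)-M_{t/2}(v)$. The conditional expectations of these two variables given $X_t$ thus have equal norms, and their sum is $S_t(v)$. The choice $a=t/2$ gives the second bound. $\square$

### 5.6 Proof of Theorem 5

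**Preliminary.** A nontrivial group is *ICC* if all its conjugacy classes other than $\{e\}$ are infinite. We use the following dichotomy for a finitely generated group (see [12]). If it is virtually nilpotent, every admissible law has trivial boundary. Otherwise it has an ICC quotient $Q$.

The first case is settled by part 1 of Theorem 3. For the second we need a lemma, due to [12] for amenable groups and to Erschler and Kaimanovich [10] in general. A proof is included in the Appendix.

**Lemma 2.** *Let $Z$ be a finite symmetric subset of an ICC group $Q$, with $e\in Z$. There is $g\notin Z^3$ such that*
$$ag^{\epsilon}b=a'g^{\epsilon'}b',\qquad a,b,a',b'\in Z,\quad\epsilon,\epsilon'=\pm1,$$
*implies $a=a'$ and $b=b'$.*

**Construction of the law.** Fix a large integer $j_0$ and put $q_j=1/(4(j+j_0))$. Each jump independently receives a level $J\ge0$, with $\mathbb P(J=j\mid J\ge j)=q_j$. The level is finite because $\sum q_j=\infty$.

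A jump of level $0$ is uniform on a finite symmetric generating set of $G$. A jump of level $j\ge1$ is, with equal probabilities, a fixed lift of an element $g_j\in Q$ or the inverse of this lift. Whatever the $g_j$, the resulting law $\mu$ is symmetric and admissible. We take $\nu=\mu$.

Below, $\mathfrak C$ denotes absolute constants. The numbers $n_j=1/\mathbb P(J>j)=\prod_{i\le j}(1-q_i)^{-1}$ satisfy $n_j\le\mathfrak C(1+j/j_0)^{1/4}$. Hence
$$\sum_jq_j^{3/2}n_j\le\mathfrak Cj_0^{-1/2}.\tag{14}$$
Let $N_j$ be the number of jumps before the first jump of level greater than $j$, and let $Y_j\in Q$ be the image of their product. The law of $(N_j,Y_j)$ depends only on $g_1,\dots,g_j$. Set
$$V_j=\mathbb E\operatorname{Var}(N_j\mid Y_j).$$

We choose the $g_j$ inductively. Given $g_1,\dots,g_{j-1}$, take a finite symmetric $Z\ni e$ with $\mathbb P(Y_{j-1}\notin Z)\le q_j^2$, and let $g_j$ be given by Lemma 2.

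**A recursion for $V_j$.** Let $U$ be the number of jumps of level $j$ among the first $N_j$. Then $\mathbb P(U=l)=(1-q_j)q_j^l$. Given $U$, these jumps separate $U+1$ independent blocks, and the length and product of each block are distributed as $(N_{j-1},Y_{j-1})$. Let $E$ be the event that $U\le1$ and all block products lie in $Z$. Then $\mathbb P(E^c)\le3q_j^2$.

Put $\varphi(x)=\mathbb E[N_{j-1}\mid Y_{j-1}=x]$, with the value $0$ outside the support. Define
$$\psi(x)=\begin{cases}1+\varphi(a)+\varphi(b)&\text{if }x=ag_j^{\pm1}b\text{ with }a,b\in Z,\\ \varphi(x)&\text{otherwise.}\end{cases}$$
By Lemma 2, $\psi$ is well defined and the elements of $Z$ fall in the second case. On $E$, the difference $N_j-\psi(Y_j)$ is thus the sum of the prediction errors of the one or two blocks. Given $U$, these errors are independent and centered, with variance $V_{j-1}$. Hence
$$\mathbb E\big[(N_j-\psi(Y_j))^2\mathbf 1_E\big]\le(1-q_j)(1+2q_j)V_{j-1}\le\frac{V_{j-1}}{1-q_j}.$$

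Truncate $\psi$ at $\beta=n_jq_j^{-1/4}$. We have
$$\big(N_j-\psi(Y_j)\wedge\beta\big)^2\le(N_j-\psi(Y_j))^2\mathbf 1_E+\beta^2\mathbf 1_{E^c}+N_j^8/\beta^6.$$
The variable $N_j$ is geometric with mean $n_j-1$, so $\mathbb EN_j^8\le\mathfrak Cn_j^8$. Since the conditional mean is the best predictor,
$$\frac{V_j}{n_j}\le\frac{V_{j-1}}{n_{j-1}}+\mathfrak Cq_j^{3/2}n_j.$$
Also $V_0\le\mathbb EN_0^2\le\mathfrak C/j_0$. By (14),
$$V_j\le\mathfrak Cj_0^{-1/2}n_j\qquad\text{for all }j.\tag{15}$$

**Completion of the proof.** Let $\bar X_t$ be the image of $X_t$ in $Q$, and put $W(t)=\mathbb E\operatorname{Var}(R_t\mid\bar X_t)$. Then $I_t(1)\ge t-W(t)$. Define $W_j$ in the same way for the process in which the jumps of level greater than $j$ are deleted. By the subadditivity of Fisher information, $W_j$ is superadditive.

The first deleted jump occurs at an exponential time $\tau$ of mean $n_j$, independent of the retained jumps. Conditioning on $\tau$ as well can only reduce the mean conditional variance. So for fixed $a>0$,
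$$V_j\ge\mathbb EW_j(\tau)\ge\mathbb E\lfloor\tau/a\rfloor\,W_j(a)\ge(n_j/a-1)W_j(a).$$

As $j\to\infty$, the weights $\mathbb P(\bar X_a=x,R_a=l,\tau>a)$ increase to $\mathbb P(\bar X_a=x,R_a=l)$, and $\mathbb P(\tau>a)\to1$. Since $R_a$ is square integrable, dominated convergence gives $W_j(a)\to W(a)$.

With (15), we obtain $W(a)\le\mathfrak Cj_0^{-1/2}a$ for every $a$. Hence $\mathcal I(1)\ge1-\mathfrak Cj_0^{-1/2}$, and $j_0$ is arbitrary. $\square$

### 5.7 Proof of Proposition 2

The limit exists by subadditivity. Let $|x|$ be the word length with respect to the support of $\nu$, and let $\ell=\lim|X_t|/t$. The boundary is nontrivial if and only if $\ell>0$ (see [15, 22]).

Suppose $\ell>0$, and choose $a$ with $\mathbb E|X_a|<5\ell a/4$. By the triangle inequality and Cramér's bound, there is $\delta>0$ such that $\mathbb P(|X_t|>3\ell t/2)\le e^{-\delta t}$ for all multiples $t$ of $a$. On the other hand, $\mathbb P(|X_{2t}|>3\ell t/2)\to1$. The data processing inequality gives $K(p_{2t},p_t)\ge(1-o(1))\delta t-\log2$.

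Suppose the boundary is trivial. Then $G$ is amenable, so $p_t(e)=e^{-o(t)}$ by Kesten's criterion (see [15]). Let $\nu_*$ be the smallest atom of $\nu$. For $0<\varepsilon<1$,
$$p_t(x)\ge p_{(1-\varepsilon)t}(e)\,e^{-\lambda\varepsilon t}\frac{(\varepsilon t\nu_*)^{|x|}}{|x|!}.$$
Since $|X_{2t}|/t\to0$ in $L^2$, this gives
$$K(p_{2t},p_t)\le-\mathbb E\log p_t(X_{2t})\le\lambda\varepsilon t+o(t).$$
Letting $\varepsilon\to0$ ends the proof. $\square$

## Appendix

### Proof of Lemma 2

It suffices to find $g\notin Z^3$ such that $g^{\pm1}Z^2g^{\pm1}\cap Z^2\subset\{e\}$ for all four choices of signs. Indeed, the equation of the lemma gives
$$b'b^{-1}=g^{-\epsilon'}(a'^{-1}a)g^{\epsilon},\qquad a'^{-1}a=g^{\epsilon'}(b'b^{-1})g^{-\epsilon},$$
so that both elements equal $e$.

Call a set *thin* if it is contained in a finite union of cosets of subgroups of infinite index. By B. H. Neumann's covering lemma, $Q$ is not thin. Since $Q$ is ICC, for $y\ne e$ the solutions $g$ of $gxg^{-1}=y$ or of $g^{-1}xg=y$ form a thin set.

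The equation $gxg=y$ means $(gx)^2=yx$. If $yx\ne e$, it forces $gx$ to commute with $yx$, so its solutions form a thin set. The equation $g^{-1}xg^{-1}=y$ reduces to this one by inversion. All unsuitable $g$ therefore lie in a thin set $\Theta$ or in one of the sets
$$J_x=\{g:(gx)^2=e\},\qquad x\in Z^2.$$

Suppose that these sets cover $Q$. Choose distinct $h_1,h_2,\dots$ such that, for all $i<j<l$, the elements $a=h_i^{-1}h_j$ and $b=h_j^{-1}h_l$ satisfy $a\notin\Theta$ and $b^{-1}ab\ne x^2a$ for every $x\in Z^2$. This is possible because each new choice has to avoid only a thin set.

By Ramsey's theorem, there are such $a,b$ and some $x$ with $a,b,ab\in J_x$. Then
$$b^{-1}a^{-1}=xabx=(xax)x^{-2}(xbx)=a^{-1}x^{-2}b^{-1}.$$
This gives $b^{-1}ab=x^2a$, a contradiction. $\square$
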